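# STRONG CONSISTENCY OF MONOTONE LEAST SQUARES WITH STOCHASTIC REGRESSORS: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

*The consistency theorem of Christopeit and Tosstorff for monotone regression with martingale difference errors is false as printed. Its proof uses a tightness property of the regressors that the assumptions do not imply. We give counterexamples and, with this property added to the assumptions, a short proof of the entire conclusion.*

*Key words and phrases.* Consistency, least-squares estimators, monotone regression, martingale differences, upper sets.

## 1. Introduction

Often all that is known about the dependence of an output $y_t$ on a vector of inputs $x_t\in\mathbb R^d$ is its direction. One then works with the model

$$y_t=\theta_0(x_t)+\varepsilon_t,\qquad t=1,2,\dots,\tag{1.1}$$

where $\theta_0$ is increasing in every coordinate. The fitted values are obtained by minimizing

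$$\sum_{t=1}^T(y_t-\theta_t)^2\quad\text{subject to}\quad \theta_s\le\theta_t\ \text{ whenever }x_s\le x_t.\tag{1.2}$$

The question is whether this procedure recovers $\theta_0$ as $T\to\infty$.

For independent errors, with regressors that are deterministic or independent of the errors, positive answers are found in [7] and [11]–[13]. They combine the min–max formula for the solution of (1.2) with bounds on maxima of partial sums. Christopeit and Tosstorff [3] admit martingale difference errors and regressors that depend on the past. Their Theorem 1 remains a reference for this setting (cf. [5]). Its proof, which takes nine lemmas and two propositions, bounds the estimators, truncates them, places them in a compact function space and passes to the limit in the sum of squares.

That theorem cannot be proved in its printed form, because it is false, already for $d=1$. The argument in [3] uses that no mass is lost when the empirical distributions of the regressors pass to the limit, and this does not follow from the assumptions made there. We add this one property as a hypothesis and change nothing else. It holds automatically for i.i.d. and for stationary ergodic regressors, to which the theorem is applied in [3].

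Our proof has two steps. First, shifting the fitted values on a single set bounds the estimation error by the largest sum of errors over an upper set. Second, along a subsequence, the maximizing upper sets agree with a fixed finite union of orthants except at a small fraction of the observations, so the ordinary martingale strong law applies. The plan of reducing consistency to a strong law over upper sets is that of Wright [12]. Further credits are given at the end of Section 3.

Section 2 contains the assumptions, the two theorems and the first step (Proposition 1). Section 3 contains the second step (Proposition 2), the proof of consistency and its corollaries. Section 4 gives the counterexamples and is not used elsewhere.

## 2. Assumptions and preliminary results

For points of $\mathbb R^d$, the relations $u\le v$ and $u<v$ are meant to hold in every coordinate. We write $[u,v]=\{z:u\le z\le v\}$, and call $[q,\infty)=\{z:z\ge q\}$ and $(-\infty,q]=\{z:z\le q\}$ *orthants*.

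A set $U\subset\mathbb R^d$ is an *upper set* if $q\in U$ implies $[q,\infty)\subset U$. The boundary of an upper set is a *monotone graph* (cf. [2]). It contains no pair $z<z'$, so it meets each line parallel to $(1,\dots,1)$ at most once and has Lebesgue measure zero.

The $x_t$ lie in an interval $\mathscr X\subset\mathbb R^d$, bounded or not, and $\theta_0:\mathscr X\to\mathbb R$ is measurable and increasing. A *monotone least-squares estimator* is any increasing function $\hat\theta_T$ on $\mathscr X$ whose values at $x_1,\dots,x_T$ solve (1.2). For $A\subset\mathbb R^d$ put

$$F_T(A)=\frac1T\sum_{t=1}^T1_A(x_t),\qquad S_T(A)=\frac1T\sum_{t=1}^T\varepsilon_t1_A(x_t),\qquad M_T=\max_{U\text{ upper}}|S_T(U)|.$$

The maximum exists because $S_T$ takes finitely many values. Further, let

$$\Delta=\Big\{x:\limsup_T F_T(\{x\})>0\Big\},\qquad F_T^c(A)=F_T(A\setminus\Delta).$$

As in [3], weak convergence means convergence of distribution functions at the continuity points of the limit, whose total mass may be less than one. The assumptions of [3] are these.

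**(A.1)** The $\varepsilon_t$ are martingale differences for a filtration $(\mathscr F_t)$, and each $x_t$ is $\mathscr F_{t-1}$-measurable.

**(A.2)** For some $\alpha>1$, $\sup_tE(|\varepsilon_t|^{2\alpha}\mid\mathscr F_{t-1})<\infty$ a.e.

**(A.3)** $\liminf_TF_T(J)>0$ a.e. for each nondegenerate interval $J\subset\mathscr X$.

**(A.4)** With probability one, (i) $\Delta$ equals a fixed countable set, and (ii) no weak limit of a subsequence of $(F_T^c)$ charges a monotone graph.

In [3], part (ii) is phrased for an arbitrary choice of one subsequence at each sample point $\omega$. Choosing an offending subsequence wherever one exists gives the form above.

For fixed $\omega$, call a subsequence $(T')$ *regular* if $F^c_{T'}$ has a weak limit $F^c$ and $F_{T'}(\{q\})$ has a limit $a_q$ for every $q\in\Delta$. By Helly's theorem and diagonal selection, every subsequence contains a regular one. Along a regular subsequence, the portmanteau inequality for open sets and Fatou's lemma give, for every $W\subset\mathbb R^d$,

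$$\liminf_{T'}F_{T'}(W)\ge F^c(\operatorname{int}W)+\sum_{q\in W\cap\Delta}a_q.\tag{2.1}$$

In particular, the limiting mass

$$m=F^c(\mathbb R^d)+\sum_{q\in\Delta}a_q$$

is at most one. The added hypothesis says that none has been lost.

**(A.5)** With probability one, $m=1$ for every regular subsequence.

REMARK 1. Condition (A.5) follows from two claims on which the proof in [3] relies. Formula (3.5) of [3] gives $F_{T'}(\Delta)\to\sum a_q$. Lemma 1 of [3], as applied to subsequences in the proof of Lemma 2 there, gives $\lim_N\limsup_{T'}F_{T'}(J_N)=1$ for certain bounded sets $J_N$. Since $\limsup F^c_{T'}(J)\le F^c(\mathbb R^d)$ for bounded $J$, the two claims force $m=1$. Hence Theorem 1 below covers every case in which they are valid.

REMARK 2. If $K$ is bounded and $K\cap\Delta$ is finite, then $\limsup F_{T'}(K)\le m$. So (A.5) holds whenever, with probability one, such sets carry asymptotically all but an arbitrarily small fraction of the observations. In particular, it holds if $\mathscr X$ is bounded and $\Delta$ is finite. For ergodic regressors see Corollary 2.

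**THEOREM 1.** *Assume* (A.1)–(A.5), *and let $(\hat\theta_T)$ be any sequence of monotone least-squares estimators. With probability one, $\hat\theta_T(x)\to\theta_0(x)$ at all continuity points $x\in\operatorname{int}\mathscr X$ of $\theta_0$.*

**THEOREM 2.** *Under* (A.1)–(A.4) *alone, this conclusion can fail with probability one. There is such an example with $\mathscr X=[0,1]$, and another with $\mathscr X=\mathbb R^2$, $\Delta=\varnothing$ and regressors independent of the errors.*

These are proved in Sections 3 and 4, respectively. Assumptions (A.1) and (A.2) enter only through the following lemma.

**LEMMA 1.** *Under* (A.1) *and* (A.2), *for each fixed Borel set $A$,*

$$S_T(A)\to0\ \text{ a.e.},\qquad\text{and}\qquad C^2:=\sup_T\frac1T\sum_{t=1}^T\varepsilon_t^2<\infty\ \text{ a.e.}\tag{2.2}$$

PROOF. We use the martingale strong law: if the $\xi_t$ are martingale differences with $\sup_tE|\xi_t|^p<\infty$ for some $p>1$, then $T^{-1}\sum_{t\le T}\xi_t\to0$ a.e. This is a special case of Chow's theorem ([6], Theorem 2.18).

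Multiply $\varepsilon_t$ by the indicator of the event $\{E(|\varepsilon_t|^{2\alpha}\mid\mathscr F_{t-1})\le k\}$. This preserves (A.1), and by (A.2) almost every path is unchanged for some integer $k$. We may therefore assume that the conditional moments in (A.2), and with them the conditional variances, are bounded by a constant. Now apply the strong law to $\varepsilon_t1_A(x_t)$ with $p=2\alpha$, and to $\varepsilon_t^2-E(\varepsilon_t^2\mid\mathscr F_{t-1})$ with $p=\alpha$. □

The least-squares property enters only through the next result, which is deterministic.

**PROPOSITION 1.** *For all $u\le v$ in $\mathscr X$,*

$$F_T([u,v])\big(\hat\theta_T(u)-\theta_0(v)\big)\le2M_T,\qquad F_T([u,v])\big(\theta_0(u)-\hat\theta_T(v)\big)\le2M_T.\tag{2.3}$$

PROOF. For the first inequality we may assume $c:=\hat\theta_T(u)>\theta_0(v)$. Put

$$A=\{z\in\mathscr X: z\le v,\ \hat\theta_T(z)\ge c\}\supset[u,v].$$

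Take $h>0$ so small that no fitted value lies in $(c-h,c)$, and lower the fitted values on $A$ by $h$. A constraint $x_s\le x_t$ could be violated only if $x_t\in A$ and $x_s\notin A$. In that case $x_s\le v$, so $\hat\theta_T(x_s)<c$, and hence $\hat\theta_T(x_s)\le c-h\le\hat\theta_T(x_t)-h$. The new values are thus admissible in (1.2) and cannot have a smaller sum of squares. Letting $h\downarrow0$ gives

$$0\le\frac1T\sum_{t=1}^T\big(y_t-\hat\theta_T(x_t)\big)1_A(x_t)\le S_T(A)-\big(c-\theta_0(v)\big)F_T(A),$$

where the second step uses $\theta_0\le\theta_0(v)$ and $\hat\theta_T\ge c$ on $A$.

Let $U$ be the upper set generated by $\{\hat\theta_T\ge c\}$. Then $U\setminus(-\infty,v]$ is also an upper set, and

$$S_T(A)=S_T(U)-S_T\big(U\setminus(-\infty,v]\big)\le2M_T.$$

This proves the first inequality. The second is symmetric: raise the fitted values on $\{z\in\mathscr X:z\ge u,\ \hat\theta_T(z)\le\hat\theta_T(v)\}$, which within $\mathscr X$ is again a difference of two nested upper sets. □

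## 3. Proof of strong consistency

In view of Proposition 1 and (A.3), it remains to control $M_T$.

**PROPOSITION 2.** *If* (2.2), (A.4) *and* (A.5) *hold, then $M_T\to0$ a.e.*

PROOF. Enumerate the fixed countable set $\mathbb Q^d\cup\Delta$ as $q_1,q_2,\dots$. There are countably many finite unions $A$ of orthants $[q_i,\infty)$. Outside one null set, therefore, $S_T(A)\to0$ for all of them, $C<\infty$, and the statements in (A.4) and (A.5) hold. Fix such an $\omega$.

Choose upper sets $U_T$ with $|S_T(U_T)|=M_T$. By diagonal selection, take a regular subsequence $(T')$ along which $M_{T'}\to\limsup M_T$ and each sequence $1_{U_{T'}}(q_i)$ is eventually constant. The points that belong to all but finitely many $U_{T'}$ form an upper set $V$. Put

$$O_i=\begin{cases}[q_i,\infty),&q_i\in V,\\(-\infty,q_i],&q_i\notin V,\end{cases}\qquad W_n=O_1\cup\dots\cup O_n.$$

An orthant of the first kind is eventually contained in $U_{T'}$, and one of the second kind is eventually disjoint from it. So for fixed $n$ and large $T'$, the set $U_{T'}\cap W_n$ equals the union $A_n$ of the orthants of the first kind among $O_1,\dots,O_n$. The Cauchy–Schwarz inequality, applied on $U_{T'}\setminus W_n$, gives

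$$M_{T'}\le|S_{T'}(A_n)|+C\big(1-F_{T'}(W_n)\big)^{1/2},\tag{3.1}$$

and the first term on the right tends to zero.

Each point of $\Delta$ lies in $W_n$ for large $n$, because $q_i\in O_i$. Each point $z\notin\partial V$ lies in $\operatorname{int}W_n$ for large $n$. Indeed, if $z$ is interior to $V$, there is a rational $q_i<z$ in $V$. If $z$ is interior to the complement, there is a rational $q_i>z$ outside $V$. In both cases $z\in\operatorname{int}O_i$. Hence, by (2.1) and (A.4),

$$\lim_{n\to\infty}\liminf_{T'}F_{T'}(W_n)\ge F^c(\mathbb R^d\setminus\partial V)+\sum_{q\in\Delta}a_q=m.$$

Now (3.1) yields $\limsup M_T\le C(1-m)^{1/2}$, which is zero by (A.5). □

PROOF OF THEOREM 1. By Lemma 1 and Proposition 2, $M_T\to0$ a.e. Fix an $\omega$ at which this holds and at which (A.3) holds for all nondegenerate intervals with rational endpoints, hence for all nondegenerate intervals. Let $u<x<v$ be points of $\mathscr X$. Apply the first inequality of (2.3) to $[x,v]$ and the second to $[u,x]$. This gives

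$$\theta_0(u)\le\liminf_T\hat\theta_T(x)\le\limsup_T\hat\theta_T(x)\le\theta_0(v).\tag{3.2}$$

At an interior continuity point $x$, let $u,v\to x$. □

REMARK 3. Taking $u=v=x$ in (2.3) shows that convergence also holds at every $x\in\mathscr X$ with $\liminf F_T(\{x\})>0$, even at a boundary point or a discontinuity. This recovers Remark 7 of [3] under (A.1)–(A.5).

REMARK 4. The proof also shows what survives under (A.1)–(A.4) alone. Let $\kappa(\omega)$ be the supremum of the lost mass $1-m$ over all regular subsequences. Then, with probability one, for all $x<v$ in $\mathscr X$,

$$\limsup_T\hat\theta_T(x)\le\theta_0(v)+\frac{2C\sqrt\kappa}{\liminf_TF_T([x,v])},$$

and the symmetric lower bound holds. Thus the conclusion of Theorem 1 is valid on almost every path that loses no mass.

REMARK 5. In Theorem 1 it suffices to have (A.2) with $\alpha>1/2$. For $1<r<2\alpha$, the proof of Lemma 1 bounds the averages of $|\varepsilon_t|^r$, and Hölder's inequality replaces Cauchy–Schwarz in (3.1).

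**COROLLARY 1.** *Under* (A.1)–(A.5), *with probability one, the convergence is uniform on every compact subset of $\operatorname{int}\mathscr X$ consisting of continuity points of $\theta_0$.*

PROOF. Given $\eta>0$ and a point $x$ of the compact set, choose $u'<u<x<v<v'$ in $\mathscr X$ with $\theta_0(v')-\theta_0(u')<\eta$. By monotonicity and (3.2), applied at $u$ and at $v$, we have $\limsup_T\sup_{[u,v]}|\hat\theta_T-\theta_0|\le\eta$. Finitely many such intervals cover the set. □

The applications made in Corollaries 2 and 3 of [3] need no tightness hypothesis. In the latter we take (A.3) as understood.

**COROLLARY 2.** *Let $(x_t)$ be stationary and ergodic. Suppose that its marginal law $F$ charges every nondegenerate interval in $\mathscr X$, and that the atomless part of $F$ charges no monotone graph. Then the conclusion of Theorem 1 holds in each of the following cases:*

(a) (A.1) *and* (A.2) *hold;*

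(b) (A.1) *holds, and the $\varepsilon_t$ are i.i.d. with finite variance;*

(c) *$(x_t,\varepsilon_t)$ is stationary and ergodic, $E\varepsilon_t^2<\infty$ and $E(\varepsilon_t\mid x_t)=0$.*

PROOF. Let $\Delta_0$ be the set of atoms of $F$. By the ergodic theorem, with probability one $F_T\to F$ on all the sets $\{q\}$, $J$ and $J\setminus\Delta_0$, where $q\in\Delta_0$ and $J$ is an interval with rational or infinite endpoints. This gives (A.3). A point outside $\Delta_0$ lies in such intervals of arbitrarily small measure, so $\Delta=\Delta_0$. Hence $F_T^c$ converges weakly to the atomless part of $F$, and $a_q=F(\{q\})$. This gives (A.4) and (A.5).

It remains to check (2.2). In case (a) this is Lemma 1. In case (b), apply the martingale strong law to $\varepsilon_t1_A(x_t)$ and Kolmogorov's to $\varepsilon_t^2$. In case (c), apply the ergodic theorem to both. □

We close the section by relating the argument to earlier work. The perturbation in Proposition 1 is the classical one behind the level-set properties of isotonic regression, and (2.3) can also be read off from the min–max formula ([10], Chapter 1). Approximating monotone sets by finitely many fixed ones goes back to Blum [1] and DeHardt [4]. Deriving uniform convergence from weak convergence by compactness is in the spirit of Ranga Rao [9]. Chow's theorem, subsequence selection and a Cauchy–Schwarz remainder estimate all occur in [3].

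The saving over [3] comes from selecting a limit of sets instead of a limit of estimators. Indicators are bounded from the start, so no a priori bounds, truncation or function space are needed. Placing orthants at the points of $\Delta$ as well as at the rationals treats the discrete and continuous parts together.

The closest predecessors of Proposition 2 are the strong laws in [11]–[13], which do not admit regressors depending on past errors. In the independent setting, [12] and [13] need only a first-moment type condition, and [13] allows some further designs. Theorem 1 does not contain those refinements.

## 4. Loss of mass

We prove Theorem 2 by two examples. Mass is lost within $\Delta$ in the first and at infinity in the second.

In both, $\theta_0=0$ and the $\varepsilon_t$ are independent, equal to $\pm1$ with probability $1/2$ each. The odd-numbered regressors are i.i.d. with a law $\pi$ and independent of the errors. We take

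$$\mathscr F_t=\sigma(x_1,x_3,x_5,\dots;\ \varepsilon_1,\dots,\varepsilon_t).$$

Each even-numbered regressor will be a function of earlier errors, and $\pi$ will charge every nondegenerate interval in $\mathscr X$. Thus (A.1)–(A.3) hold.

The fitted values lie in $[-1,1]$, since otherwise truncation would improve the fit. Raising them by a constant on an upper set $U$ is admissible, so the residuals in $U$ have a nonpositive sum. Consequently, for every $v\in\mathscr X$,

$$S_T(U)\le\frac1T\sum_{t=1}^T\hat\theta_T(x_t)1_U(x_t)\le\max\{\hat\theta_T(v),0\}+F_T(\{z:z\not\le v\}).\tag{4.1}$$

Symmetrically, if $L$ is the complement of an upper set,

$$-S_T(L)\le\max\{-\hat\theta_T(v),0\}+F_T(\{z:z\not\ge v\}).\tag{4.2}$$

**Counterexample 1.** Let $\mathscr X=[0,1]$. Let $\pi$ be concentrated on the dyadic rationals in $(0,1)$, charge each of them, and satisfy $\pi((1/2,1))=1/4$. At even times use the bisection scheme

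$$x_2=\tfrac14,\qquad x_{2k+2}=x_{2k}-2^{-k-2}\varepsilon_{2k}.$$

This scheme is the standard example in which the uniform martingale law of large numbers fails for half-lines (cf. [8]).

The $x_{2k}$ are distinct dyadic rationals in $(0,1/2)$. With probability one, each dyadic $q\in(0,1)$ has limiting frequency $\pi(\{q\})/2>0$, and no other point is visited. Hence $\Delta$ is the set of these points and $F_T^c=0$, so (A.4) holds.

Let $\xi=\lim x_{2k}$. With probability one the signs $\varepsilon_{2j}$ are not eventually constant, and then

$$x_{2k}-\xi=\sum_{j\ge k}2^{-j-2}\varepsilon_{2j}$$

has the sign of $\varepsilon_{2k}$. So the upper set $U=(\xi,\infty)$ contains exactly those $x_{2k}$ with $\varepsilon_{2k}=1$, and the even times contribute $1/4$ to $S_T(U)$ in the limit. The observations at odd times are independent of $U$. By the strong law, applied conditionally on $U$, they contribute zero. Thus $S_T(U)\to1/4$, while $F_T((1/2,1])\to1/8$. By (4.1),

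$$\liminf_T\hat\theta_T(\tfrac12)\ge\tfrac18\quad\text{a.e.},$$

although $\theta_0=0$.

Here $m=\sum a_q=1/2$, whereas $F_T(\Delta)=1$ for all $T$. This contradicts formula (3.5) of [3]. The diagonal selection used there makes each sequence $F_{T'}(\{q\})$ monotone only from an index depending on $q$, which does not allow the monotone convergence theorem to be applied.

**Counterexample 2.** Let $\mathscr X=\mathbb R^2$, and let $\pi$ have a positive density and give mass $3/4$ to the positive quadrant. Put $x_{2k}=(k,1/k)$. With probability one, $\Delta=\varnothing$ and $F_T^c\to\pi/2$ weakly. Since $\pi$ is absolutely continuous, (A.4) holds.

The $x_{2k}$ are pairwise incomparable, which is the familiar obstruction to strong laws over upper sets (cf. [13]). The set

$$L=\bigcup_{k:\ \varepsilon_{2k}=-1}(-\infty,x_{2k}]$$

therefore contains exactly those $x_{2k}$ with $\varepsilon_{2k}=-1$. As before, $-S_T(L)\to1/4$, while $F_T(\{z:z\not\ge0\})\to1/8$. By (4.2),

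$$\limsup_T\hat\theta_T(0)\le-\tfrac18\quad\text{a.e.}$$

Again $m=1/2$. This time half of the observations leave every bounded set, contrary to Lemma 1 of [3]. This completes the proof of Theorem 2. □
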